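# One Round or Ω(T) Rounds: The Limits of Linear Speedup for Distributed TD(λ) Under Markov Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ agents run TD($\lambda$) for $T$ steps on independent trajectories of one Markov chain. Averaging their parameters once is known to give a linear speedup when $T$ is large compared with $N$. We determine how large $N$ can be. For non-increasing step sizes below a cap that does not depend on $N$ or $T$, the best worst-case mean squared error of one-shot averaging is, for large $T$, of order
$$\frac{1}{(1-\gamma)^2NT}+\frac{1}{(1-\gamma)^5(1-\gamma\lambda)T^2}.$$
One round therefore gives a linear speedup up to $N\asymp(1-\gamma)^3(1-\gamma\lambda)T$. A constant factor beyond this threshold, a linear speedup requires $\Omega(T)$ rounds. The lower bound allows gossip and iterate averaging. It holds on an eight-state chain that starts in stationarity and mixes exactly in three steps.

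## 1 Introduction

Policy evaluation is a basic subroutine of reinforcement learning, and temporal difference (TD) learning with linear features is a standard way to carry it out [1]. When $N$ agents sample the same environment independently, one hopes to divide the mean squared error by $N$. We ask how much communication this takes.

Linear speedup under Markov sampling has been obtained with about $N$ rounds of averaging [2] and with communication at every step [3]. Liu and Olshevsky [4] showed that one final average suffices for TD(0) with i.i.d. samples. Tian, Paschalidis and Olshevsky [5] extended this to TD($\lambda$) with Markov sampling. Their bound has an additive $\tilde O(1/T^2)$ term that does not decrease with $N$. It leaves open whether this term is necessary, how it depends on $\gamma$ and $\lambda$, and whether a few more rounds would remove it.

Bias is a known obstacle to one-shot averaging [6]. Markovian stochastic approximation is also known to have a bias proportional to the step size, which iterate averaging does not remove [7, 8]. These results do not address intermediate communication. The closest communication lower bound we know is that of Salgia and Chi [9] for federated Q-learning. It uses the bias of the maximum over actions and requires about $1/(1-\gamma)$ rounds. TD($\lambda$) is linear, so that mechanism is absent.

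We prove a lower bound for TD($\lambda$) with any number of averaging rounds, and upper bounds that match it for one round and for many rounds. Up to constant factors, either one round suffices for a linear speedup or a constant fraction of all steps must be followed by a round. In particular, $o(T)$ rounds cannot enlarge the range of $N$ in which one-shot averaging works by more than a constant factor.

## 2 Background

### 2.1 Markov Reward Process and Value Function Approximation

A fixed policy induces a transition matrix $P$ on a finite state space, with stationary distribution $\mu$. Let $D=\operatorname{diag}(\mu)$. The reward is $r(s,s')$, its conditional mean is $R(s)$, and the discount factor is $\gamma\in(0,1)$. Values are approximated by $\phi(s)^T\theta$ with $\theta\in\mathbb R^d$, and $\Phi$ is the matrix with rows $\phi(s)^T$. We call $(r,\phi)$ an *instance* on $P$.

**Assumption 2.1.** We have $|r(s,s')|\le1$, $\|\phi(s)\|\le1$ and $\Phi^TD\Phi\succeq\omega I$ for some $\omega>0$.

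For $\lambda\in[0,1]$, set
$$\beta=\gamma\lambda,\quad H=\frac1{1-\gamma},\quad L=\frac1{1-\beta},\quad \varepsilon=\frac LH,\quad \sigma=\sqrt{LH},\quad T_*=H\sigma .$$
Thus $1\le L\le\sigma\le H$, $\sigma=L/\sqrt\varepsilon$ and $T_*^{-2}=(1-\gamma)^3(1-\gamma\lambda)$. In the notation of [5], $\varepsilon=1-\kappa$.

The letters $c,C$ and the $O(\cdot)$ notation stand for positive constants that depend only on $P$ and $\omega$.

### 2.2 Markov Sampling

**Assumption 2.2.** The chain $P$ is irreducible and aperiodic. The agents' trajectories are independent and start from $\mu$.

For one trajectory, write $\phi_t=\phi(s_t)$ and
$$\psi_t=\phi_t-\gamma\phi_{t+1},\qquad \delta_t(\theta)=r(s_t,s_{t+1})-\psi_t^T\theta,\qquad z_{0:t}=\sum_{k=0}^t\beta^k\phi_{t-k}.$$
For the analysis, extend the stationary chain to negative times and let $z_t=\sum_{k\ge0}\beta^k\phi_{t-k}$. Both traces have norm at most $L$, and
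$$z_{0:t}=z_t-\beta^{t+1}z_{-1}.\tag{1}$$
Let $A=\mathbb E[z_t\psi_t^T]$ and $b=\mathbb E[z_tr(s_t,s_{t+1})]$. The TD($\lambda$) fixed point is $\theta^*=A^{-1}b$. We put $\delta_t^*=\delta_t(\theta^*)$, so that $\mathbb E[\delta^*_tz_t]=0$. A superscript $i$ refers to the data of agent $i$.

### 2.3 Distributed Model and Algorithm

A *$K$-round protocol* starts from $\theta_0(i)=0$ and computes, for $0\le t<T$,
$$\theta_{t+1}(i)=\sum_{j=1}^NW_t(i,j)\Big[\theta_t(j)+\alpha_t\,\delta_t^j(\theta_t(j))\,z^j_{0:t}\Big].$$
It returns $\hat\theta=\sum_{t=0}^Tp_t\bar\theta_t$, where $\bar\theta_t=\frac1N\sum_i\theta_t(i)$. Its parameters are deterministic, may depend on $N,T,\gamma,\lambda,P,\omega$, and satisfy the following conditions.

- The step sizes $\alpha_t\ge0$ are non-increasing.
- Each $W_t$ is symmetric, stochastic and positive semidefinite. At most $K-1$ of them differ from $I$, the final average being the last round.
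- The weights $(p_t)$ form a probability vector.

This covers server averaging, averaging within subsets of agents, lazy gossip and Polyak–Ruppert averaging. One-shot averaging is the case $K=1$. We write $e_t(i)=\theta_t(i)-\theta^*$.

### 2.4 The Mean Dynamics

Let $|x|_A=(x^TAx)^{1/2}$. For a matrix $\Gamma$, let $|\Gamma|_A=(\operatorname{tr}\Gamma^TA\Gamma)^{1/2}$, so that $|\Gamma x|_A\le|\Gamma|_A\|x\|$. Write $\operatorname{osc}(y)=\max y-\min y$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The next two lemmas are proved in Section 6.

**Lemma 2.1.** For every $x$,
$$\varepsilon\omega\|x\|^2\le|x|_A^2\le2\|x\|^2,\qquad \max\{\|Ax\|^2,\|A^Tx\|^2\}\le2|x|_A^2,\qquad \operatorname{osc}(\Phi x)+|\psi_t^Tx|\le C|x|_A .$$
Moreover, $\|\theta^*\|\le H/\omega$, $|\theta^*|_A\le C\sigma$ and $|\delta_t^*|\le C\sigma$.

**Lemma 2.2.** Suppose $0\le\alpha_k\le1/2$, and define
$$\Gamma_{\tau,t}=\prod_{k=\tau}^{t-1}(I-\alpha_kA),\qquad \Pi_{\tau,t}=\prod_{k=\tau}^{t-1}\Big(1-\frac{\varepsilon\omega\alpha_k}2\Big).$$
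Then $\|\Gamma_{\tau,t}\|\le\Pi_{\tau,t}$, $|\Gamma_{0,t}\theta^*|_A\le C\sigma\Pi_{0,t}$, and
$$\sum_{\tau<t}\frac{\alpha_\tau|\Gamma_{\tau+1,t}|_A^2}{\Pi_{\tau,t}}\le C,\qquad \sum_{\tau<t}\frac{\alpha_\tau|\Gamma_{\tau+1,t}|_A}{\Pi_{\tau,t}^{1/4}}\le\frac C{\sqrt\varepsilon},\qquad \sum_{\tau<t}\frac{\alpha_\tau\|\Gamma_{\tau+1,t}\|}{\Pi_{\tau,t}^{1/4}}\le\frac C\varepsilon.\tag{2}$$
The bounds (2) also hold for the transposed products.

## 3 Main Result

**Theorem 3.1 (Lower bound).** There are absolute constants $c_0,c,\omega_0>0$ and an eight-state chain $P_0$, with every row of $P_0^3$ uniform, for which the following holds. For all $\gamma\in[1/2,1)$ and $\lambda\in[0,1]$, there are two instances on $P_0$ satisfying Assumption 2.1 with $\omega=\omega_0$. For all $N,T,K\ge1$, every $K$-round protocol with
$$\alpha_0\le\frac{c_0}{L\sigma}=c_0(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}\tag{3}$$
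satisfies, on at least one of them,
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge cH^2\left(\frac1{NT}+\min\Big\{\frac{T_*^2}{T^2},\frac1{NK}\Big\}\right).$$
If $K\le T_*$, and in particular for one-shot averaging, $1/(NK)$ may be replaced by $1$.

**Theorem 3.2 (Upper bounds).** Fix $P$ and $\omega$. For all $\gamma,\lambda,N$ and $1\le K\le T$, there are protocols obeying (3) with the following guarantees on every instance satisfying Assumption 2.1.

1. With one round,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le CH^2\Big(\frac1{NT}+\frac{T_*^2}{T^2}\Big).$$
2. With $K$ rounds,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le CH^2\Big(\frac{1+T_*^2/K}{NK}+e^{-cK/T_*}\Big).$$

Returning zero has squared error at most $H^2/\omega^2$. The theorems therefore match up to constants when $K\le T_*$, and also when $K\ge\max\{T_*^2,CT_*\log(NK)\}$. For $N=1$ and $T\ge T_*^2$, the optimal error is of order $H^2/T$.

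Accordingly, say that a protocol has a *linear speedup with constant $B$* if its mean squared error is at most $BH^2/(NT)$ on all instances on $P_0$ with $\omega=\omega_0$. Comparing this target with the two theorems gives the following.

**Corollary 3.3.** Among protocols obeying (3):

- If $N\le(1-\gamma)^3(1-\gamma\lambda)T$, one round gives a linear speedup with an absolute constant.
- If $N>(B/c)(1-\gamma)^3(1-\gamma\lambda)T$ and $\gamma\ge1/2$, a linear speedup with constant $B$ requires $K\ge cT/B$.
- If $T\ge\max\{T_*^2,CT_*\log(NT)\}$, then $T$ rounds give a linear speedup with an absolute constant.

The cap (3) can be traded for conditioning. Multiplying the features by $\varsigma\le1$ is equivalent to multiplying the step sizes by $\varsigma^2$ and the errors by $1/\varsigma$. Hence Theorem 3.1 also holds with $c_0/\varsigma^2$ and $\varsigma^2\omega_0$ in place of $c_0$ and $\omega_0$.

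The schedule of [5] exceeds the cap in its first steps, so we treat it separately.

**Proposition 3.4.** On the first instance of Theorem 3.1, one-shot averaging with $\alpha_t=2/(\omega\varepsilon(t+1))$, for any $\omega$ valid in Assumption 2.1, satisfies
$$\liminf_{T\to\infty}\ T^2\inf_N\mathbb E\|\bar\theta_T-\theta^*\|^2\ge\frac{c}{(1-\gamma)^5(1-\gamma\lambda)}.$$

The lower bound comes from the state that two consecutive updates share. Their correlation creates a drift of order $\alpha^2L^2\sigma$ per step, against a contraction of order $\alpha\varepsilon$. A round placed between the two updates dilutes the correlation, but it has no such effect on distant pairs of updates. A protocol must therefore either put weight on updates that create bias or concentrate its weight on $K$ updates per agent.

This correlation does not appear in the proof in [5], which computes the expected update from the law of $s_t$ without conditioning on $\theta_t$. We therefore prove Theorem 3.2 from scratch. It confirms the order $1/T^2$ stated there.

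## 4 Proof of Theorem 3.1

Let $(\xi_t)_{t\in\mathbb Z}$ be independent uniform signs, and let $P_0$ be the chain $s_t=(\xi_{t-2},\xi_{t-1},\xi_t)$. For a small absolute constant $a>0$, fixed in Lemma 4.1, put
$$\eta=a\sqrt\varepsilon,\qquad \vartheta=1+\gamma\beta,\qquad \vartheta'=\vartheta-\frac{\gamma\beta}\vartheta,\qquad q=\frac{\eta\beta-\varepsilon-\eta^2\vartheta}{\vartheta-\eta\gamma},$$
and let $u=\frac14(a,1)^T$ and $v=\frac14(aq,1)^T$.

**The first instance** has a constant reward and two features:
$$r\equiv\frac{1+a^2\vartheta'}2,\qquad \phi_t=\big(1+\eta(\xi_{t-1}-\beta\xi_{t-2})\big)u+(\xi_t-\beta\xi_{t-1})v .$$

**The second instance** has $d=1$, $\phi\equiv1$ and $r(s_t,s_{t+1})=\xi_{t+1}$.

The following three lemmas concern the first instance, and their proofs come after that of the theorem. Let $B_t$ be the first row of $z_t\psi_t^T-A$, and define
$$J_k=\mathbb E[B_tz_{t-k}\delta^*_{t-k}],\qquad W_{\tau,t}=W_{t-1}\cdots W_\tau,\qquad Y_t=\max_i\big(\mathbb E|e_t(i)|_A^2\big)^{1/2}.$$
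Lemma 2.1 gives $\|B_t\|\le CL$ and $|J_k|\le CL^2\sigma$.

**Lemma 4.1.** For sufficiently small $a$, Assumption 2.1 holds with $\omega_0=(a/32)^2$. The variables $z_t,\psi_t,\delta_t^*$ depend only on $\xi_{t-2},\dots,\xi_{t+1}$. For an absolute $c_1>0$,
$$A_{12}=0,\qquad 0<A_{11}\le\varepsilon,\qquad \theta_1^*\ge H,\qquad J_1-|J_2|-|J_3|\ge c_1L^2\sigma .$$

**Lemma 4.2.** If (3) holds with $c_0$ sufficiently small, then $Y_t\le C\sigma(\Pi_{0,t}+\sqrt{c_0})$.

**Lemma 4.3.** Suppose $\alpha_\tau L\le1$ for $(t-3)_+\le\tau<t$. Then
$$\mathbb E[B_t^ie_t(i)]=\sum_{\tau=(t-3)_+}^{t-1}\alpha_\tau W_{\tau,t}(i,i)\Big(J_{t-\tau}+O\big(L^2(Y_\tau+\sigma\alpha_\tau L+\sigma\beta^\tau)\big)\Big).$$

The error in Lemma 4.3 carries the same factor $W_{\tau,t}(i,i)$ as the main term. This is what controls the sign of the drift under every communication pattern.

*Proof of Theorem 3.1.* The constants below do not depend on $c_0$, which is chosen last.

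**The mean recursion.** On the first instance, let $x_t$ be the first coordinate of $\theta^*-\mathbb E\bar\theta_t$, so $x_0\ge H$. The matrices $W_t$ preserve averages. Using (1) and $A_{12}=0$, we obtain
$$x_{t+1}=(1-\alpha_tA_{11})x_t+\frac{\alpha_t}N\sum_i\mathbb E[B_t^ie_t(i)]+O\big(\alpha_t\beta^tL(\sigma+Y_t)\big).\tag{4}$$
Let $G_{\tau,t}=\prod_{k=\tau}^{t-1}(1-\alpha_kA_{11})$ and unroll (4). For $\alpha_0\le1/(2L)$,
$$\sum_{\tau\ge0}\frac{\beta^\tau}{(1-\alpha_0)^{\tau+1}}=\frac1{1-\alpha_0-\beta}\le2L.\tag{5}$$
By (5) and Lemma 4.2, the last term of (4) contributes to $x_t$ at most $C\alpha_0L^2\sigma G_{0,t}\le Cc_0HG_{0,t}$ in absolute value.

**The sign of the drift.** Insert Lemma 4.3 and group the terms by their earlier time $\tau$. For $k\in\{1,2,3\}$, the term $J_k$ and its error receive the weight
$$w_{\tau,k}=\mathbf 1\{\tau+k<t\}\,\alpha_\tau\alpha_{\tau+k}\,G_{\tau+k+1,t}\,\frac{\operatorname{tr}W_{\tau,\tau+k}}N\ge0.$$
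Since $W_\tau\succeq0$ and $\|W_{\tau+1,\tau+k}\|\le1$, we have $\operatorname{tr}W_{\tau,\tau+k}\le\operatorname{tr}W_\tau$. The steps are non-increasing, so $w_{\tau,k}\le(1+C\alpha_0)w_{\tau,1}$. Also $\beta^\tau\le\Pi_{0,\tau}$.

By Lemmas 4.1 and 4.2, the group of time $\tau$ therefore contributes at least
$$w_{\tau,1}L^2\sigma\big(c_1-C\sqrt{c_0}-C\Pi_{0,\tau}\big)\ \ge\ w_{\tau,1}L^2\sigma\Big(\frac{c_1}4-C\,\mathbf 1\{\Pi_{0,\tau}\ge c_2\}\Big)$$
for small $c_0$ and an absolute $c_2>0$.

The times with $\Pi_{0,\tau}\ge c_2$ form an initial segment on which $\varepsilon\sum\alpha_\tau\le C$. On that segment $G_{\tau+2,t}\le CG_{0,t}$, because $A_{11}\le\varepsilon$. The negative terms thus total at most
$$CG_{0,t}\,\alpha_0L^2\sigma/\varepsilon\le Cc_0HG_{0,t}.$$
For small $c_0$, the initial term $G_{0,t}x_0$ absorbs both this loss and the one found above.

Let $\mathcal G=\{1\le\tau<T:W_{\tau-1}=I\}$. At most $K$ elements of $\{0,\dots,T-1\}$ lie outside $\mathcal G$. Keeping only the positive terms $w_{\tau-1,1}$ with $\tau\in\mathcal G$ gives
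$$x_t\ge\frac H2G_{0,t}+\frac{c_1}4L^2\sigma\sum_{\tau\in\mathcal G,\ \tau<t}\alpha_\tau^2G_{\tau+1,t}.\tag{6}$$

**The weight of each sample.** Define
$$\tilde\alpha_k=\varepsilon\alpha_k(1-\beta^{k+1}),\qquad \tilde G_{\tau,t}=\prod_{k=\tau}^{t-1}(1-\tilde\alpha_k),$$
$$\nu_*=\sum_tp_t\tilde G_{0,t},\qquad \nu_\tau=\tilde\alpha_\tau\sum_{t>\tau}p_t\tilde G_{\tau+1,t}.$$
Telescoping gives $\nu_*+\sum_{\tau<T}\nu_\tau=1$. We also have $0\le\nu_\tau\le\tilde\alpha_\tau\le\varepsilon\alpha_\tau\le c_0/T_*$. Since $A_{11}\le\varepsilon$,
$$\frac{G_{\tau,t}}{\tilde G_{\tau,t}}\ge\prod_{k\ge0}(1-2\alpha_0\beta^{k+1})\ge1-2\alpha_0L\ge\frac12 .$$
Average (6) with the weights $p_t$ and use $L^2\sigma/\varepsilon^2=HT_*$. On the first instance,
$$\|\mathbb E\hat\theta-\theta^*\|\ge cH\Big(\nu_*+T_*\sum_{\tau\in\mathcal G}\nu_\tau^2\Big).\tag{7}$$
On the second instance, $\theta^*=0$ and $\bar\theta_{t+1}=(1-\tilde\alpha_t)\bar\theta_t+H\tilde\alpha_tN^{-1}\sum_i\xi_{t+1}^i$. Hence
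$$\mathbb E|\hat\theta-\theta^*|^2=\frac{H^2}N\sum_{\tau<T}\nu_\tau^2.\tag{8}$$

**Conclusion.** If $\nu_*\ge1/2$, then (7) gives squared error at least $cH^2$, which suffices. Otherwise $\sum_\tau\nu_\tau\ge1/2$, and (8) is at least $H^2/(4NT)$. Two cases remain.

- If $\sum_{\tau\in\mathcal G}\nu_\tau\ge1/4$, then $\sum_{\tau\in\mathcal G}\nu_\tau^2\ge1/(16T)$. By (7), the squared error is at least $cH^2T_*^2/T^2$.
- If $\sum_{\tau\notin\mathcal G}\nu_\tau\ge1/4$, then (8) is at least $H^2/(16NK)$.

The second case is impossible when $K\le T_*$ and $c_0<1/4$, because each $\nu_\tau\le c_0/T_*$. The larger of the two errors is at least half the sum of the bounds obtained, which proves the theorem. ∎

### 4.1 Proof of Lemma 4.1

In this proof the $O(\cdot)$ constants are independent of $a$. For small $a$ we have $q=-\varepsilon/\vartheta+O(\eta)$ and $|q|\le2\sqrt\varepsilon$. The norms of $u$ and $v$ are $1/4+O(a^2)$, so $\|\phi_t\|\le1$. Clearly $|r|\le1$.

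Orthogonality of the signs gives $\mathbb E[\phi_t\phi_t^T]\succeq uu^T+vv^T$. The matrix on the right has trace at most one and determinant $(a(1-q)/16)^2\ge(a/32)^2$. This proves Assumption 2.1.

Put $\chi_t=\vartheta\xi_t-\beta\xi_{t-1}-\gamma\xi_{t+1}$. The sum defining the trace telescopes, and
$$z_t=(L+\eta\xi_{t-1})u+\xi_tv,\qquad \psi_t=(H^{-1}+\eta\chi_{t-1})u+\chi_tv .$$
Taking expectations,
$$A=(\varepsilon+\eta^2\vartheta)uu^T-\eta\beta\,uv^T-\eta\gamma\,vu^T+\vartheta\,vv^T.$$
The definition of $q$ makes $A_{12}=0$. The entry $A_{11}$ is positive by Lemma 2.1, and
$$A_{11}=\frac{a^2}{16}\big(\varepsilon+\eta^2\vartheta-\eta(\beta+\gamma)q+\vartheta q^2\big)\le\varepsilon .$$

Let $\theta$ solve $u^T\theta=H/2$ and $v^T\theta=H\gamma\eta/(2\vartheta)$. Using $H\eta=a\sigma$, we find
$$\delta_t(\theta)=\frac{a\sigma}2\Big(Z_t+\frac{\vartheta'\eta}L\Big),\qquad Z_t=\frac{\gamma^2}\vartheta\xi_{t+1}-\vartheta'\xi_{t-1}+\beta\xi_{t-2}.$$
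This is orthogonal to both $\xi_t$ and $L+\eta\xi_{t-1}$. Hence $\mathbb E[\delta_t(\theta)z_t]=0$ and $\theta=\theta^*$. Subtracting its two defining equations gives
$$\theta_1^*=\frac{2H(1-\gamma\eta/\vartheta)}{a(1-q)}\ge H.$$

Finally, let $\tau=t-k$. The constant matrix $A$ contributes nothing to $J_k$, because $\mathbb E[z_\tau\delta_\tau^*]=0$. Each of $u^Tu$, $u^Tv$ and $v^Tv$ equals $1/16+O(a^2)$. Therefore
$$J_k=\frac{a^2\sigma}{128}\big(I_k+O(aL^2)\big),\qquad I_k=\mathbb E\big[(L+q\xi_t)(H^{-1}+\chi_t)(L+\xi_\tau)Z_\tau\big].$$
The signs $\xi_{\tau-1}$ and $\xi_{\tau-2}$ occur only in $Z_\tau$, so only its $\xi_{\tau+1}$ term survives. This gives
$$I_1=\frac{\gamma^2}\vartheta\big(L^2\vartheta+q(\varepsilon-\beta)\big),\qquad I_2=-\frac{\gamma^2}\vartheta L^2\beta,\qquad I_3=0.$$
For $\gamma\ge1/2$ we have $\gamma^2/\vartheta\ge1/8$, $\vartheta-\beta\ge1/2$ and
$$q(\varepsilon-\beta)\ge-\varepsilon^2-O(a)\ge-L^2/4-O(a).$$
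Thus $I_1-|I_2|\ge L^2/32-O(a)$, and a sufficiently small $a$ gives the last claim. ∎

### 4.2 Proof of Lemma 4.2

Let $\mathcal F_t$ be generated by all agents' signs up to time $t$, and let $Y=\max_{t\le T}Y_t<\infty$. For negative times, set $e_t=e_0$ and $W_t=I$. Define
$$\hat e_t(i)=\sum_jW_{t-3,t}(i,j)\,e_{t-3}(j),$$
which is $\mathcal F_{t-3}$-measurable. The difference $e_t(i)-\hat e_t(i)$ is a sum of at most three convex combinations of local increments. Its $L^2$ norm is therefore at most $C\alpha_0L(\sigma+Y)$.

By (1), the local increment of agent $j$ at time $\tau$ equals $\alpha_\tau(-Ae_\tau(j)+X_\tau^j+E_\tau^j)$. Here, with the agent index suppressed,
$$X_\tau=\delta_\tau^*z_\tau-(z_\tau\psi_\tau^T-A)\hat e_\tau,$$
$$E_\tau=-(z_\tau\psi_\tau^T-A)(e_\tau-\hat e_\tau)-\beta^{\tau+1}\delta_\tau(\theta_\tau)z_{-1}.$$
Lemma 2.1 gives
$$\|X_\tau^j\|_{L^2}\le CL(\sigma+Y),\qquad \|E_\tau^j\|_{L^2}\le C(\alpha_0L^2+L\beta^\tau)(\sigma+Y).$$
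Unrolling the protocol yields
$$e_t(i)=-\Gamma_{0,t}\theta^*+\sum_{\tau<t}\alpha_\tau\Gamma_{\tau+1,t}\sum_jW_{\tau,t}(i,j)(X_\tau^j+E_\tau^j).$$

Each $X_\tau^j$ is $\mathcal F_{\tau+1}$-measurable and has mean zero given $\mathcal F_{\tau-3}$. Within each residue class of $\tau$ modulo four, the $X$ terms are thus martingale differences. Apply orthogonality to them and the triangle inequality to the $E$ terms. By (2) and $|\Gamma_{\tau+1,t}|_A\le C$,
$$Y_t\le C\sigma\Pi_{0,t}+C\Big(\sqrt{\alpha_0}L+\frac{\alpha_0L^2}{\sqrt\varepsilon}+\alpha_0L^2\Big)(\sigma+Y)\le C\sigma\Pi_{0,t}+C\sqrt{c_0}\,(\sigma+Y).$$
For small $c_0$, maximizing over $t$ gives $Y\le C\sigma$. Substituting this bound back proves the lemma. ∎

### 4.3 Proof of Lemma 4.3

Run the protocol again on the same data, but suppress agent $i$'s local increments at times $(t-3)_+,\dots,t-1$. Call the resulting errors $e'$. The vector $e_t'(i)$ is independent of $\xi^i_{t-2},\dots,\xi^i_{t+1}$, so $\mathbb E[B_t^ie'_t(i)]=0$.

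Let $\Delta_\tau$ be agent $i$'s increment in the original run. The difference $f=e-e'$ vanishes at time $(t-3)_+$ and then satisfies
$$f_{\tau+1}(j)=\sum_lW_\tau(j,l)\big(F_\tau^lf_\tau(l)+\mathbf 1\{l=i\}\Delta_\tau\big),$$
where $F^i_\tau=I$ and $F_\tau^l=I-\alpha_\tau z^l_{0:\tau}(\psi^l_\tau)^T$ for $l\ne i$. We have $\|F_\tau^l-I\|\le2\alpha_\tau L$, and all entries of the matrices $W_\tau$ are nonnegative. Expanding over sequences of agents gives, on every sample path,
$$f_t(i)=\sum_{\tau=(t-3)_+}^{t-1}W_{\tau,t}(i,i)\big(I+O(\alpha_\tau L)\big)\Delta_\tau .$$
By (1) and Lemma 2.1,
$$\|\Delta_\tau-\alpha_\tau z_\tau^i\delta_\tau^{*i}\|_{L^2}\le C\alpha_\tau L(Y_\tau+\sigma\beta^\tau),\qquad \|z^i_\tau\delta_\tau^{*i}\|\le CL\sigma.$$
Multiply the expansion by $B_t^i$ and take expectations. ∎

### 4.4 Proof of Proposition 3.4

The mean of $\bar\theta_T$ does not depend on $N$, so take $N=1$. Repeating Section 4.2 from a large starting time $t_0$ gives
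$$Y_t\le C\,\Pi_{t_0,t}\|e_{t_0}\|_{L^2}+C\sqrt{\alpha_{t_0-3}L\sigma}\,\Big(\sigma+\max_{\tau\le t}Y_\tau\Big).$$
A fixed large $t_0$ shows that $\sup_tY_t<\infty$. Letting $t\to\infty$ and then $t_0\to\infty$ shows that $Y_t\to0$.

Put $J=J_1+J_2+J_3\ge c_1L^2\sigma$ and $h=2/(\omega\varepsilon)$. By (4) and Lemma 4.3,
$$(t+1)x_{t+1}=\Big(1-\frac{hA_{11}-1}t\Big)tx_t+\frac{h^2J+o(1)}t .$$
Since $\varepsilon\omega\le A_{11}\le\varepsilon$, we have $hA_{11}\ge2$, and hence
$$tx_t\to\frac{h^2J}{hA_{11}-1}\ge\frac{2J}{\varepsilon^2}\ge2c_1HT_* .$$
The mean squared error is at least $x_T^2$, and $H^2T_*^2=H^5L$. ∎

## 5 Proof of Theorem 3.2

We use the Poisson equation method of stochastic approximation [10]. The following form of it gives the sharp dependence on $\gamma$ and $\lambda$, and is proved after the theorem.

**Lemma 5.1.** There are random affine maps $M_{t+1}$ and $U_t$ such that
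$$\delta_t(\theta)z_t=-A(\theta-\theta^*)+M_{t+1}(\theta)+U_t(\theta)-U_{t+1}(\theta).$$
For fixed $\theta$, $M_{t+1}(\theta)$ is a martingale difference for the filtration of the chain, and $U_t(\theta)$ is adapted with mean zero. For all $x,\theta,\theta'$,
$$|x^TM_{t+1}(\theta^*)|\le C\sigma|x|_A,\qquad |x^T(M_{t+1}(\theta)-M_{t+1}(\theta'))|\le C|x|_A|\theta-\theta'|_A,$$
$$\|U_t(\theta^*)\|\le CL\sigma,\qquad \|U_t(\theta)-U_t(\theta')\|\le CL|\theta-\theta'|_A .$$

*Proof of Theorem 3.2.* Consider $n$ agents that average after each of $m$ steps, and hence share one parameter $\theta_t$. Bars denote averages over these agents. We use a constant-then-decaying schedule, as in [11]:
$$\frac1{\alpha_t}=\frac{L\sigma}{c_3}+\frac{\varepsilon\omega}{16}\Big(t-\frac m2\Big)_+ ,$$
where $c_3\le c_0$ is small in terms of $P$ and $\omega$. Since $\alpha_t/\alpha_{t+1}\le1+\varepsilon\omega\alpha_t/16$, we have $\alpha_\tau\le\alpha_t\Pi_{\tau,t}^{-1/8}$ and $\alpha_t-\alpha_{t+1}\le\alpha_t^2$.

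Let $Y_t=(\mathbb E|e_t|_A^2)^{1/2}$, and set
$$w_t=\sigma\big(n^{-1/2}+\Pi_{0,t}^{1/8}\big),\qquad \Lambda=1+\max_{t\le m}Y_t/w_t .$$
Then $w_\tau\le w_t\Pi_{\tau,t}^{-1/8}$. At $\theta^*$, the variables $M$, $U$ and $\delta z$ are centered and independent across agents. Lemmas 2.1 and 5.1 therefore give
$$\|x^T\bar M_{t+1}(\theta_t)\|_{L^2}\le C\Lambda w_t|x|_A,\qquad \|\bar U_t(\theta_t)\|_{L^2}+\|\bar U_{t+1}(\theta_t)\|_{L^2}\le C\Lambda Lw_t,$$
$$\|\theta_{t+1}-\theta_t\|_{L^2}\le C\alpha_tL(\Lambda w_t+\sigma\beta^t).$$

The corrected error $\tilde e_t=e_t+\alpha_t\bar U_t(\theta_t)$ satisfies
$$\tilde e_{t+1}=(I-\alpha_tA)\tilde e_t+\alpha_t\bar M_{t+1}(\theta_t)+\alpha_tE_t,$$
where
$$\begin{aligned}\alpha_tE_t={}&\alpha_t^2A\bar U_t(\theta_t)+\alpha_{t+1}\big(\bar U_{t+1}(\theta_{t+1})-\bar U_{t+1}(\theta_t)\big)\\&+(\alpha_{t+1}-\alpha_t)\bar U_{t+1}(\theta_t)-\alpha_t\beta^{t+1}\,\overline{\delta_t(\theta_t)z_{-1}} .\end{aligned}$$
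It follows that
$$\|E_t\|_{L^2}\le C\Lambda\big(\alpha_tL^2w_t+L\sigma\beta^t\big).\tag{9}$$

Unroll the recursion. The table bounds the root mean square of each part of $e_t$ in two norms, up to a factor $C$.

| Part of $e_t$ | $A$-norm | Euclidean norm |
|---|---|---|
| $\Gamma_{0,t}\tilde e_0$ | $\sigma\Pi_{0,t}$ | $H\Pi_{0,t}$ |
| martingale sum | $\Lambda\sqrt{\alpha_t}\,w_t$ | $\Lambda\sqrt{\alpha_t}\,w_t$ |
| first term of (9) | $\Lambda\alpha_tL\sigma w_t$ | $\Lambda\alpha_tLHw_t$ |
| second term of (9) | $\Lambda c_3L\Pi_{0,t}$ | $\Lambda c_3L\Pi_{0,t}$ |
| $-\alpha_t\bar U_t(\theta_t)$ | $\Lambda\alpha_tLw_t$ | $\Lambda\alpha_tLw_t$ |

The first row follows from Lemma 2.2 and $\|\alpha_0\bar U_0(0)\|\le C$. For the second, orthogonality in each coordinate bounds the squared Euclidean norm by
$$C\Lambda^2\sum_{\tau<t}\alpha_\tau^2w_\tau^2\,|\Gamma_{\tau+1,t}^T|_A^2\le C\Lambda^2\alpha_tw_t^2,$$
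where we used $\alpha_\tau w_\tau^2\le\alpha_tw_t^2/\Pi_{\tau,t}$ and (2). The third row uses $\alpha_\tau w_\tau\le\alpha_tw_t\Pi_{\tau,t}^{-1/4}$ and the last two bounds in (2). The fourth uses (5), and the fifth was shown above.

Summing the $A$-norm column gives $\Lambda\le C+C\sqrt{c_3}\,\Lambda$. Hence $\Lambda\le C$ for small $c_3$.

At the final time, $\alpha_m\le32/(\varepsilon\omega m)$ and $\Pi_{0,m}^{1/8}\le e^{-cm/T_*}$. Sum the Euclidean column, omitting the martingale when bounding the mean:
$$\|e_m\|_{L^2}\le CH\Big(e^{-cm/T_*}+\frac1{\sqrt{nm}}+\frac{T_*}{m\sqrt n}\Big),\qquad \|\mathbb Ee_m\|\le CH\Big(e^{-cm/T_*}+\frac{T_*}m\Big).$$

For part 2, take $n=N$, $m=K$ and $p_K=1$. For part 1, let each agent run alone, so that $n=1$ and $m=T$, and take $p_T=1$. Independence gives
$$\mathbb E\|\bar\theta_T-\theta^*\|^2\le\frac1N\|e_T\|_{L^2}^2+\|\mathbb Ee_T\|^2,$$
which is the decomposition used in [5]. The claim follows because $e^{-cT/T_*}\le CT_*/T$. ∎

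### 5.1 Proof of Lemma 5.1

Write $y=\Phi\theta$ and $\tilde y=y-\mu^Ty$. Let $\phi_\mu=\mathbb E\phi_t$, $\tilde\phi=\phi-\phi_\mu$ and $\zeta_t=z_t-L\phi_\mu$. Then $\zeta_t=\beta\zeta_{t-1}+\tilde\phi(s_t)$ and $|x^T\zeta_t|\le CL|x|_A$.

By geometric mixing, $(I-\beta P)^{-1}$ is bounded in the sup norm on centered functions, uniformly in $\beta$. Define
$$g=(I-\beta P)^{-1}\big(R+(\gamma P-I)y\big),\qquad V_{t+1}=\delta_t(\theta)+\beta g(s_{t+1})-g(s_t).$$
Then $V_{t+1}$ is a martingale difference, and
$$\|g\|_\infty\le L+\varepsilon|\mu^Ty|+C\operatorname{osc}(y)\le L+C|\theta|_A .$$

The variable $V_{t+1}$ equals $r(s_t,s_{t+1})+(\gamma y+\beta g)(s_{t+1})$ minus its conditional mean. Direct multiplication shows that
$$\gamma y+\beta g=(I-\beta P)^{-1}\big(\beta R+(\gamma-\beta)y\big).$$
Since $0\le\gamma-\beta\le1/L$, we obtain $|V_{t+1}|\le C(1+|\theta|_A/L)$.

Treating $L\phi_\mu\delta_t$ and $\zeta_t\delta_t$ separately gives the identity
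$$\delta_t(\theta)z_t=f(s_t,s_{t+1})+\zeta_tV_{t+1}+U_t'-U_{t+1}',$$
where
$$f(s,s')=L\phi_\mu\Big(r(s,s')-\frac{y(s')}H\Big)+\tilde\phi(s)g(s),\qquad U_t'=-L\phi_\mu\tilde y(s_t)+\beta\zeta_{t-1}g(s_t).$$
By stationarity, $\mathbb Ef=b-A\theta$. Lemma 2.1 gives
$$|x^Tf|\le L\|x\|+\varepsilon\|x\|\|\theta\|+C|x|_A\|g\|_\infty\le C|x|_A(\sigma+|\theta|_A).$$

Let $\hat f(s)=\sum_{k\ge0}\big(\mathbb E[f(s_k,s_{k+1})\mid s_0=s]-\mathbb Ef\big)$. By geometric mixing, $x^T\hat f$ obeys the same bound. Set
$$M_{t+1}=\zeta_tV_{t+1}+f(s_t,s_{t+1})-\mathbb Ef+\hat f(s_{t+1})-\hat f(s_t),$$
and let $U_t$ be $U_t'+\hat f(s_t)$ minus its stationary mean. This gives the required decomposition, with
$$|x^TM_{t+1}(\theta)|\le C|x|_A(\sigma+|\theta|_A),\qquad \|U_t(\theta)\|\le CL(\sigma+|\theta|_A).$$
The bounds at $\theta^*$ follow from $|\theta^*|_A\le C\sigma$. The construction is linear in $(r,\theta)$, and the terms containing $\sigma$ come only from $r$. Applying it with $r=0$ to $\theta-\theta'$ gives the two Lipschitz bounds. ∎

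## 6 Proof of Lemma 2.1 and Lemma 2.2

### 6.1 Proof of Lemma 2.1

We use the Dirichlet form decomposition of [12]. A spectral gap bound uniform in the trace parameter also appears in [13].

Let $Q=(1-\beta)\sum_{k\ge0}\beta^kP^{k+1}$ and $y=\Phi x$. Then
$$A=\Phi^TD(I-\beta P)^{-1}(I-\gamma P)\Phi=\Phi^TD\big(I-(1-\varepsilon)Q\big)\Phi,$$
$$|x|_A^2=\varepsilon\|y\|_D^2+(1-\varepsilon)\langle y,(I-Q)y\rangle_D .$$
The operator $Q$ is a contraction in $\|\cdot\|_D$. This gives the first pair of inequalities, and also
$$\|Ax\|^2\le\|y-(1-\varepsilon)Qy\|_D^2\le2|x|_A^2 .$$
The adjoint of $Q$ gives the same bound for $A^T$.

Choose $n_0$ such that $P^j(s,s')\ge\mu(s')/2$ for all $j\ge n_0$. For every $k\ge1$, stationarity and the triangle inequality give
$$\operatorname{Var}_\mu(y)\le\mathbb E\big(y(s_{n_0k})-y(s_0)\big)^2\le n_0^2\,\mathbb E\big(y(s_k)-y(s_0)\big)^2=2n_0^2\langle y,(I-P^k)y\rangle_D .$$
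Hence $\operatorname{Var}_\mu(y)\le2n_0^2|x|_A^2$, and so $\operatorname{osc}(y)\le C|x|_A$. In addition, $|\psi_t^Tx|\le\operatorname{osc}(y)+\|x\|/H\le C|x|_A$.

Finally, $\|b\|\le L$, so $\varepsilon\omega\|\theta^*\|^2\le|\theta^*|_A^2\le L\|\theta^*\|$. The bounds on $\theta^*$ and $\delta_t^*$ follow. ∎

### 6.2 Proof of Lemma 2.2

For $\alpha\le1/2$, Lemma 2.1 gives $\|(I-\alpha A)x\|^2\le\|x\|^2-\alpha|x|_A^2$. Hence $\|\Gamma_{\tau,t}\|\le\Pi_{\tau,t}$. All the factors commute with $A$, so
$$|\Gamma_{0,t}\theta^*|_A^2=(\Gamma_{0,t}\theta^*)^T\Gamma_{0,t}b\le\Pi_{0,t}^2LH/\omega.$$

For $x_\tau=\Gamma_{\tau,t}x=(I-\alpha_\tau A)x_{\tau+1}$, we have
$$\|x_\tau\|^2\le\Big(1-\frac{\varepsilon\omega\alpha_\tau}2\Big)\|x_{\tau+1}\|^2-\frac{\alpha_\tau}2|x_{\tau+1}|_A^2 .$$
Divide by $\Pi_{\tau,t}$, telescope, and sum over an orthonormal basis of vectors $x$. This bounds the first sum in (2) by $2d\le2/\omega$.

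Telescoping with $1-\sqrt{1-h}\ge h/2$ gives $\sum_{\tau<t}\alpha_\tau\Pi_{\tau,t}^{1/2}\le4/(\varepsilon\omega)$. The second bound in (2) now follows by Cauchy–Schwarz. The third follows from $\|\Gamma_{\tau+1,t}\|\le\frac43\Pi_{\tau,t}$. The same argument applies to $A^T$. ∎

## 7 Conclusions

One-shot averaging gives distributed TD($\lambda$) a linear speedup up to $N\asymp(1-\gamma)^3(1-\gamma\lambda)T$. In the worst case, going further by averaging parameters takes a number of rounds proportional to $T$.

The lower bound concerns the protocols of Section 2.3. It does not cover methods that change the local computation or use signed weights, such as minibatching, data dropping [14] or extrapolation [7]. We have not optimized the dependence on $P$ and $\omega$. For $T_*<K<T_*^2$, our $K$-round upper bound has an extra factor $T_*^2/K$, and the exact error in that range remains open.
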